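\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Additive Approximation for Optimal Transport\\ with Near-Linear Work and $\tO(1/\sqrt{\eps})$ Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahn, Raghvendra and Zhang gave a push-relabel algorithm that finds an $\eps$-approximate transport plan between two distributions on $n$ points with $O(n^2/\eps^2)$ work and $O(\log(n/\eps)/\eps^2)$ parallel depth. Other methods achieve $\tO(n^2/\eps)$ work with $\tO(1/\eps)$ depth, or $\tO(n^2)$ work with $\tO(\sqrt n)$ depth. We give a randomized algorithm with $\tO(n^2+n/\sqrt{\eps})$ work and $\tO(1/\sqrt{\eps})$ depth. For every $\eps\ge 1/n^2$, its work is within a polylogarithmic factor of the cost of reading the input.

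The algorithm runs accelerated gradient descent in a metric built from static expander decompositions. Greedy matchings and relabeling keep the iterations stable, and all iterations together read only $\tO(n^2)$ entries of the cost matrix. As an application, we solve the assignment problem exactly with $\tO(kn^2)$ work and $\tO(\sqrt{n/k})$ depth, for any $1\le k\le n^{0.24}$.
\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two distributions by the cheapest way of moving one onto the other. For distributions on $n$ points it is a linear program with $n^2$ variables, and for uniform distributions it is the assignment problem, which the Hungarian method solves in $O(n^3)$ time~\cite{kuhn}. Large instances are usually solved approximately and on parallel hardware. Two costs then matter: the \emph{work}, which is the total number of operations, and the \emph{depth}, which is the parallel time.

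The Sinkhorn method reaches additive error $\eps$ with $\tO(n^2/\eps^2)$ work and $\tO(1/\eps^2)$ depth~\cite{awr,cuturi,dgk}. The augmenting path algorithm of Lahn, Mulchandani and Raghvendra takes $O(n^2/\eps+n/\eps^2)$ sequential time~\cite{lmr}. Lahn, Raghvendra and Zhang~\cite{lrz} replaced augmenting paths by greedy matchings and relabel steps, and obtained $O(n^2/\eps^2)$ work and $O(\log(n/\eps)/\eps^2)$ depth. Continuous methods achieve $\tO(n^2/\eps)$ work~\cite{bjks}, and Jambulapati, Sidford and Tian do so with $\tO(1/\eps)$ depth~\cite{jst}. These algorithms pay for the whole cost matrix in every iteration.

Interior point methods remove the polynomial dependence on $1/\eps$ from the work~\cite{bln,ckl}, but their depth is polynomial in $n$. The parallel version of van den Brand, Gholizadeh, Jiang and de Vos~\cite{bgjv} has $\tO(n^2)$ work and $\tO(\sqrt n)$ depth. Algebraic matching algorithms~\cite{mvv} have polylogarithmic depth, but need at least the work of matrix multiplication.

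We show that near-linear work is compatible with depth $\tO(1/\sqrt\eps)$. To state this precisely, let $\mu$ and $\nu$ be probability distributions on sets $A$ and $B$ of at most $n$ points each, and let every edge $e\in A\times B$ have a cost $c_e\in[0,1]$. A \emph{transport plan} is a non-negative matrix $x$ with row sums $\mu$ and column sums $\nu$. It is \emph{$\eps$-approximate} if $\ip{c}{x}\le\opt+\eps$, where $\opt$ is the minimum cost of a plan. We assume $\eps\ge n^{-O(1)}$, and $\tO$ hides powers of $\log n$. The model is a randomized PRAM with unit-cost real arithmetic, including $\exp$ and $\log$.

\paragraph{Our Results:}
\begin{itemize}
\item With high probability, we compute an $\eps$-approximate transport plan, and dual weights certifying it, with $\tO(n^2+n/\sqrt\eps)$ work and $\tO(1/\sqrt\eps)$ depth (Theorem~\ref{thm:main}). Both bounds improve those of~\cite{jst,lrz} by powers of $1/\eps$. For $\eps\ge1/n$, the work matches that of~\cite{bgjv} and the depth is smaller by a factor of $\sqrt{\eps n}$, up to logarithms.
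\item For polynomially bounded integer costs and $1\le k\le n^{0.24}$, we solve the assignment problem exactly with $\tO(kn^2)$ work and $\tO(\sqrt{n/k})$ depth (Theorem~\ref{thm:exact}).
\end{itemize}
These results are theoretical. The hidden logarithmic factors are large, and for constant $\eps$ the algorithm of~\cite{lrz} remains faster.

The algorithm has three parts. First, it maintains a near-optimal primal-dual pair in which every edge of slack about $\sigma$ lies inside an expander whose edges carry flow about $\eps/\sigma$, measured in units of $1/n$. This structure is rebuilt only $O(\log n)$ times. Second, between rebuilds it runs accelerated gradient descent in the Laplacian metric of these expanders. The $n^2$ constraints are imposed on auxiliary variables whose total movement is small, so an average row or column is scanned only $\tO(1)$ times. Third, random offsets ensure that only $\tO(n)$ constraints are active at any time.

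Several ideas come from earlier work. The relation between flow and slack is a weak form of the centrality used by interior point methods for flows~\cite{madry,kls}. In particular, the method of Kathuria, Liu and Sidford~\cite{kls} reaches additive error $\eps m$ on unit-capacity graphs with $m$ edges in about $1/\sqrt\eps$ iterations, each an $\ell_p$-flow computation on the whole graph. Lee, Rao and Srivastava~\cite{lrs} combined acceleration~\cite{nesterov} with Laplacian solvers for undirected flows, and our analysis of acceleration follows linear coupling~\cite{ao}. Van den Brand \textit{et al.}~\cite{bln} use dynamic expander decompositions to avoid scanning a dense graph. Our sampling arguments are in the style of Clarkson~\cite{clarkson}, and following a greedy matching by a relabel step is the basic move of~\cite{lrz}.

\paragraph{Organization:} Section~\ref{sec:alg} describes the algorithm for instances with masses at most $1$, which include the assignment problem. Section~\ref{sec:analysis} proves the accuracy and efficiency of its main subroutine. Section~\ref{sec:ot} treats general distributions, and Section~\ref{sec:exact} treats exact assignment.

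\section{Algorithm}\label{sec:alg}

In this section and the next, $V=A\cup B$, $E=A\times B$ and $|A|=|B|=N/2$. Every vertex has a mass in $[0,1]$, and the two sides have equal total mass. Given a power of two $\theta_*$ with $N^{-O(1)}\le\theta_*\le1/2$, we compute a plan of cost at most $\opt+\tO(\theta_*N)$.

\subsection{Preliminaries}

Let $r_v$ be the mass of $v$ if $v\in A$, and minus its mass if $v\in B$. For $y\in\mathbb R^V$ and $e=(a,b)$, write $\nabla_ey=y_a-y_b$. Let $\dv:\mathbb R^E\to\mathbb R^V$ be the transpose of this map. The \emph{slack} of $e$ is $s_e(y)=c_e-\nabla_ey$, and $y$ is \emph{feasible} if all slacks are non-negative. To \emph{relabel} $v$ by $t\ge0$ means to decrease its coordinate by $t$ if $v\in A$, and to increase it by $t$ if $v\in B$. A \emph{flow} is any $x\in\mathbb R^E_{\ge0}$. We write $t_+=\max\{t,0\}$ and define
\[
P(x)=\ip cx+\|\dv x-r\|_1,\qquad D(y)=\ip ry .
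\]
For $y\in[-1,1]^V$,
\begin{equation}\label{eq:gap}
P(x)-D(y)=\ip{s(y)}x+\ip y{\dv x-r}+\|\dv x-r\|_1\ \ge\ \ip{s(y)}x .
\end{equation}
The next lemma is standard. Its first part is the rounding procedure of~\cite{awr}.

\begin{lemma}\label{lem:round}
With $O(N^2)$ work and $O(\log N)$ depth, we can turn (a) a flow $x$ into a plan of cost at most $P(x)$, and (b) a feasible $y$ into a feasible $y'\in[-\frac12,\frac12]^V$ with $D(y')\ge D(y)$. In particular, $D(y)\le\opt\le P(x)$.
\end{lemma}
\begin{proof}
(a) Scale down the overloaded rows and then the overloaded columns. The mass now missing is at most the original deficit on $A$ plus the original excess on $B$, which is at most $\|\dv x-r\|_1$. Supply it with a rank-one matrix, at cost at most $1$ per unit.

(b) Raise each $y_a$ to $\min_b(c_{ab}+y_b)$, and then lower each $y_b$ to $\max_a(y_a-c_{ab})$. All coordinates now lie in $[t-1,t]$, where $t=\max_ay_a$. Adding a constant to $y$ changes neither the slacks nor $D$.
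\end{proof}

A connected graph is a \emph{$\phi$-expander} if every cut contains at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. An edge set $G\subseteq E$ is a \emph{clustering} if each connected component of $(V,G)$, called a \emph{cluster}, is a $\phi$-expander or a single vertex. It \emph{covers} an edge of $E$ if both ends of that edge lie in one cluster. We use the following known results.
\begin{itemize}
\item[(T1)] A maximal matching can be found with high probability in near-linear work and $\tO(1)$ depth~\cite{ii}.
\item[(T2)] For some $\phi=1/\tO(1)$, which we fix with $\phi\le1/3$, any edge set can be made into a clustering by discarding at most $1/8$ of its edges. With high probability this takes near-linear work and $\tO(1)$ depth~\cite[Theorem 1.1]{cmgs}.
\item[(T3)] Let $H$ be the identity plus a weighted graph Laplacian, with $\tO(N)$ non-zero entries and polynomial condition number. With probability at least $1/2$, we can build a symmetric linear operator $Z$ with $\frac12H^{-1}\preceq Z\preceq H^{-1}$. Building or applying $Z$ takes $\tO(N)$ work and $\tO(1)$ depth~\cite[Theorems 1.2 and 4.5]{ps}.
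\item[(T4)] Polynomially many affine functions on $\mathbb R^N$ have $N^{O(N)}$ sign patterns. This is the usual bound on the number of faces of a hyperplane arrangement.
\end{itemize}

Number the vertices $a_1,a_2,\dots$ and $b_1,b_2,\dots$, and let $G^*$ consist of the edges $(a_1,b_i)$, $(a_i,b_1)$ and $(a_i,b_i)$ for all $i$. This graph is a $\frac13$-expander. Indeed, it has fewer than $3N/2$ edges, and a cut separating $a_1$ from $b_1$ meets $N/2$ edge-disjoint paths. For any other cut, each vertex on the side without $a_1$ and $b_1$ has one of its two edges cut. So $G^*$ is a clustering that covers every edge.

\subsection{The Phases}

Let $m=\lceil CN\log N\rceil$ for a sufficiently large constant $C$, and put
\[
J=1+\lceil2\log_2N\cdot\log_2(1/\theta_*)\rceil,\qquad \kappa=\max\{16J,\ 8m/N\}.
\]
The algorithm maintains a \emph{level} $\theta$, a flow $x$, dual weights $y\in[-\frac78,\frac78]^V$, and at most $J$ \emph{layers} $(\sigma_j,G_j,E_j)$. Here $\sigma_j\in[\theta,1]$ is the \emph{scale} of the layer and $G_j$ is a clustering with at most $m$ edges. The sets $E_j$ partition $E$, and $G_j$ covers every edge of $E_j$. We call these data a \emph{$\theta$-frame} if two invariants hold:
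\begin{itemize}
\item[(I1)] $P(x)-D(y)\le\Gamma$, where $\Gamma=\kappa\theta N$.
\item[(I2)] $s_e(y)\ge\sigma_j/\kappa$ for every $e\in E_j$, and $x_e\ge\theta/(\kappa\sigma_j)$ for every $e\in G_j$.
\end{itemize}
We start with $\theta=1$, the single layer $(1,G^*,E)$, the flow $x=\mathbf 1_{G^*}$, and $y=-\frac14$ on $A$ and $y=\frac14$ on $B$. All slacks are at least $\frac12$ and $P(x)-D(y)\le6N$, so this is a $1$-frame. Each \emph{phase} halves $\theta$. When $\theta=\theta_*$, we round $x$ by Lemma~\ref{lem:round}(a) and stop.

A phase tests which edges can carry flow in a near-optimal solution by offering a discount on them. A \emph{discount} is a triple $(S,h,\sigma)$ with $S\subseteq E$ and $h,\sigma>0$ such that
\[
|S|\le m,\qquad h\deg_S(v)\le1\ \text{ for all }v,\qquad h\sigma|S|\le\Gamma .
\]
It makes the first $h$ units on each edge of $S$ cheaper by $\sigma$. The primal and dual objectives become
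\[
P_S(x)=P(x)-\sigma\sum_{e\in S}\min\{x_e,h\},\qquad D_S(y)=D(y)-h\sum_{e\in S}(\sigma-s_e(y))_+ .
\]
For a flow $x$ and a feasible $y\in[-1,1]^V$, inequality~\eqref{eq:gap} and $x_e\ge\min\{x_e,h\}$ give
\begin{equation}\label{eq:cs}
P_S(x)-D_S(y)\ge\sum_{e\in S}(h-x_e)_+\,(\sigma-s_e(y))_+ .
\end{equation}
The following subroutine is described in Section~\ref{sec:solver} and analyzed in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:solver}
Suppose we are given a $\theta$-frame, a discount, and $\delta\in(0,\frac12]$ with $1/\delta=\tO(1)$. With high probability, we can compute a flow $\hat x$ and a feasible $\hat y\in[-1,1]^V$ with $P_S(\hat x)-D_S(\hat y)=O(\delta\Gamma)$, where the constant is absolute. This takes $\tO(N^2+N/\sqrt\theta)$ work and $\tO(1/\sqrt\theta)$ depth.
\end{lemma}

Put $\theta'=\theta/2$. For each scale $\sigma\in\{\theta',2\theta',\dots,\frac12\}$, the phase sets $U=E$ and repeats the following \emph{round} until $U$ is empty.
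\begin{itemize}
\item[(I)] \emph{Sample.} Draw a uniformly random $S_0\subseteq U$ of size $\min\{|U|,m\}$, and put $h=\theta'm/(\sigma|S_0|)$. Let $X=\{v:h\deg_{S_0}(v)>1\}$, and let $S$ consist of the edges of $S_0$ with no end in $X$.
\item[(II)] \emph{Solve.} Apply Lemma~\ref{lem:solver} to the current $\theta$-frame and the discount $(S,h,\sigma)$. Choose $\delta=\Theta(m/(\kappa N))$ so that $P_S(\hat x)-D_S(\hat y)\le\theta'm/32$. Obtain $\hat y'$ from $\hat y$ by relabeling every vertex of $X$ by $\sigma/2$.
\item[(III)] \emph{Cluster.} Apply (T2) to $\{e\in S:\hat x_e\ge h/2\}$ to get a clustering $G$. Remove from $U$ every edge that is covered by $G$ or has $s_e(\hat y')\ge\sigma/2$.
\end{itemize}

\begin{lemma}\label{lem:halve}
With high probability, each round removes at least half of $U$.
\end{lemma}
\begin{proof}
Since $\theta'm=h\sigma|S_0|$, inequality~\eqref{eq:cs} shows that at most $|S_0|/8$ edges of $S$ have both $\hat x_e<h/2$ and $s_e(\hat y)<\sigma/2$. The clustering discards at most $|S_0|/8$ more. Every other edge of $S_0$ is removed, including those with an end in $X$. So at most a quarter of $S_0$ survives, which settles the case $S_0=U$.

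Otherwise $|S_0|=m$. The surviving subset of $U$ is determined by a partition of $V$ and the signs of the numbers $s_e(\hat y')-\sigma/2$. By (T4), it belongs to a family of $N^{O(N)}$ sets that does not depend on the sample. By Hoeffding's inequality, a fixed set containing more than half of $U$ contains at most a quarter of $S_0$ with probability at most $\exp(-m/8)$. A union bound finishes the proof.
\end{proof}

Thus a phase has fewer than $J$ rounds. The new layers are the clusterings $G$ of all its rounds, each with its scale $\sigma$, together with $G^*$ at scale $1$. We assign each edge to a layer of smallest scale that covers it. To define the new pair, apply Lemma~\ref{lem:round}(b) to any one of the vectors $\hat y$, relabel all of $A$ by $\theta'/2$, and call the result $y^\circ$. Averaging over all rounds of the phase, set
\[
x=\operatorname{avg}\hat x+\theta'\mathbf 1_{G^*},\qquad y=\tfrac34\,y^\circ+\tfrac14\operatorname{avg}\hat y' .
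\]
Then $\|y\|_\infty\le\frac34\cdot\frac34+\frac14\cdot\frac54=\frac78$. We now check the invariants at level $\theta'$.

\paragraph{Proof of (I1):} In every round, $P(\hat x)-D(\hat y)\le P_S(\hat x)-D_S(\hat y)+h\sigma|S|\le2\theta'm$. By Lemma~\ref{lem:round}, both $P(\hat x)$ and $D(\hat y)$ are within $2\theta'm$ of $\opt$. Since $|X|\le2h|S_0|$, relabeling $X$ lowers $D$ by at most $\theta'm$. Hence every $D(\hat y')$, and also $D(y^\circ)$, is at least $\opt-3\theta'm$. Adding $\theta'\mathbf 1_{G^*}$ raises $P$ by at most $3\theta'm$. As $P$ is convex, $P(x)-D(y)\le8\theta'm\le\kappa\theta'N$.

\paragraph{Proof of (I2):} An edge of a clustering found at scale $\sigma$ has $x_e\ge h/(2J)\ge\theta'/(2J\sigma)$, and an edge of $G^*$ has $x_e\ge\theta'$. Now let $e\in E_j$, and note that all the vectors averaged in $y$ are feasible. If $\sigma_j=\theta'$, then $s_e(y)\ge\frac34s_e(y^\circ)\ge\frac38\sigma_j$. Otherwise $e$ was not covered at scale $\sigma_j/2$, so some round at that scale had $s_e(\hat y')\ge\sigma_j/4$. Therefore $s_e(y)\ge\sigma_j/(16J)$.

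\subsection{Solving a Discounted Problem}\label{sec:solver}

Fix the input of Lemma~\ref{lem:solver}. Denote the frame's pair by $(x^0,y^0)$, and put $s^0=s(y^0)$. We search for a change $\Delta\in\mathbb R^V$ to $y^0$.

Let $\Pi_j$ be the linear map that subtracts from a vector its degree-weighted mean on each cluster of $G_j$, and that is zero on isolated vertices. Then $\nabla_e\Pi_j\Delta=\nabla_e\Delta$ for $e\in E_j$. For each layer we introduce a vector $z_j\in\mathbb R^V$ of \emph{anchors}, which should stay close to $\Pi_j\Delta$. The constraints of $E_j$ will be imposed on $z_j$. A \emph{point} is a tuple $w=(\Delta,z_1,z_2,\dots)$.

\paragraph{The objective.} Draw independent integers $\gamma_e\ge0$ with $\Pr[\gamma_e\ge i]=2^{-i}$. With high probability all of them are at most $\gamma_*=\lceil C\log N\rceil$, and we assume this. Put
\[
\Lambda=3+\ln(101N),\qquad Q=\frac{\kappa}{\delta}\bigl(\Lambda(\gamma_*+1)+1\bigr),\qquad \eta_j=\sigma_j/Q .
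\]
For $e\in E_j$, define the \emph{overshoot} $\alpha_e$ and the \emph{force} $F_e$ by
\[
\alpha_e(w)=\frac{\nabla_ez_j-s^0_e}{\eta_j}-\Lambda(\gamma_*-\gamma_e),\qquad F_e(w)=\frac{(\exp(\alpha_e(w))-1)_+}{N}.
\]
The \emph{load} of the anchor $z_{j,v}$ is the sum of $F_e$ over the edges of $E_j$ at $v$. Its \emph{weight} is the sum of $F_e+1/N=\exp((\alpha_e)_+)/N$ over the same edges.

Let $\psi_\eta(t)=\max_{0\le p\le1}(pt-\eta p^2/2)$. This function is convex, and its derivative lies in $[0,1]$ and is $(1/\eta)$-Lipschitz. It satisfies $(t-\eta/2)_+\le\psi_\eta(t)\le t_+$. Let $\Phi(t)=\exp(t_+)-1-t_+$. We minimize the convex function $f=f_0+f_1$, where
\begin{align*}
f_0(w)={}&-\ip r\Delta+2\sum_v\psi_{\delta/4}\bigl(|y^0_v+\Delta_v|-1\bigr)+h\sum_j\sum_{e\in S\cap E_j}\psi_{\eta_j}\bigl(\sigma-s^0_e+\nabla_e\Delta\bigr)\\
&+2\sum_{j,v}\psi_{\eta_j}\bigl(|(\Pi_j\Delta)_v-z_{j,v}|\bigr),\\
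f_1(w)={}&\sum_j\sum_{e\in E_j}\frac{\eta_j}N\,\Phi(\alpha_e(w)).
\end{align*}
The three sums in $f_0$ are the \emph{box}, \emph{discount} and \emph{anchor} terms. The derivative of the term of $e$ in $f_1$ with respect to $\nabla_ez_j$ is $F_e$.

\paragraph{The norm.} Let $\mathcal L_j$ be the Laplacian of $G_j$, let $H=I+\sum_j\mathcal L_j/\sigma_j$, and take $Z$ from (T3). Define
\[
\|w\|^2=\Delta^{\!\top}Z^{-1}\Delta+\sum_j\|z_j\|_2^2/\sigma_j .
\]
Cheeger's inequality gives $\|\Pi_j\Delta\|_2^2\le2\phi^{-2}\Delta^{\!\top}\mathcal L_j\Delta$. The degree bound on $S$ gives $h\sum_{e\in S\cap E_j}(\nabla_e\Delta)^2\le2\|\Pi_j\Delta\|_2^2$. Since $H\preceq Z^{-1}$, the second derivative of $f_0$ in any direction $d$ is therefore $O(Q/\phi^2)\|d\|^2$.

Let $L=C'Q/\phi^2$, where the constant $C'$ is large enough for Lemma~\ref{lem:step}. Put
\[
k_0=\lceil4\phi^{-2}\ln(8m/\theta)\rceil,\quad \lambda=\frac{\delta}{5k_0\kappa J},\quad \lambda_j=\frac{\lambda\theta}{\sigma_j},\quad T=\Bigl\lceil\frac1\delta\sqrt{\frac L{\lambda\theta}}\,\Bigr\rceil,\quad \tau=\frac1{\delta T}.
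\]
Then $T=\tO(1/\sqrt\theta)$, $L\tau^2\le\lambda\theta$ and $\tau\le\frac12$. The penalty $\Psi(w)=\sum_j\lambda_j\|z_j\|_1$ will limit the movement of the anchors.

\paragraph{The iterations.} We maintain two points $w$ and $u$, both initially $0$. Each of the $T$ iterations replaces them by $w'$ and $u'$ in four steps.
\begin{itemize}
\item[(A)] \emph{Extrapolation.} Set $w^1=(1-\tau)w+\tau u$. For $e\in E_j$, let $\chi_e=\eta_j(\alpha_e(w^1)-\alpha_e(w))$. Call $e$ \emph{urgent} if $\alpha_e(w^1)>0$ and $\chi_e\ge\eta_j$.

\item[(B)] \emph{Greedy step.} For each $j$ and each integer $k\ge0$, find a maximal matching among the urgent edges of $E_j$ with $2^k\eta_j\le\chi_e<2^{k+1}\eta_j$. Relabel both ends of each matched edge, in $z_j$, by $2^{k+1}\eta_j$. Let $w^2$ be the result of applying all these relabels to $w^1$, and let $M$ be the union of the matchings.

\item[(C)] \emph{Gradient step.} Let $\beta_v$, $x^S_e$ and $\pi_{j,v}$ be the derivatives at $w^2$ of the box, discount and anchor terms with respect to $\Delta_v$, $\nabla_e\Delta$ and $(\Pi_j\Delta)_v-z_{j,v}$, respectively. Thus $x^S_e\in[0,h]$, with $x^S_e=0$ outside $S$. Put $x^F=F(w^2)+32\cdot\mathbf 1_M$, and define the affine function
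\begin{align*}
\ell(\Delta,z)={}&-\ip r\Delta+\ip\beta{y^0+\Delta}-\|\beta\|_1+\sum_{e\in S}x^S_e(\sigma-s^0_e+\nabla_e\Delta)\\
&+\sum_j\ip{\pi_j}{\Pi_j\Delta-z_j}+\sum_j\sum_{e\in E_j}x^F_e(\nabla_ez_j-s^0_e).
\end{align*}
Let $u'$ minimize $\ell(\cdot)+\Psi(\cdot)+L\tau\|\cdot-u\|^2$, and put $d=\tau(u'-u)$. Obtain $d^\flat$ from $d$ by zeroing each anchor coordinate with $|d_{j,v}|>\eta_j$. Set $w^3=w^2+d^\flat$.

\item[(D)] \emph{Relabel step.} Starting from $w^3$, relabel every anchor $z_{j,a}$ with $a\in A$ and load $t>4$ by $\eta_j\ln(t/4)$. Recompute the loads and do the same on $B$. The result is $w'$.
\end{itemize}
The iterations maintain one more invariant:
\begin{itemize}
\item[(I3)] Every load at $w$ is at most $4$. Every weight is at most $14$ at $w^2$, and at most $101$ on the segment from $w^2$ to $w^3$. In particular, $\alpha_e\le\Lambda-3$ at all these points.
\end{itemize}

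\paragraph{Proof of (I3):} The initial loads are $0$. Suppose the loads at $w$ are at most $4$, so that the weights are at most $5$. Relabeling never increases an overshoot. By maximality, each urgent edge has an end that step (B) relabels by more than $\chi_e$, so $\alpha_e(w^2)\le\alpha_e(w)$. Every other edge has $\alpha_e(w^2)_+\le\alpha_e(w)_++1$. The weights at $w^2$ are therefore at most $5\exp(1)<14$. The move $d^\flat$ changes each overshoot by at most $2$, and $5\exp(3)<101$.

Decreasing $\alpha_e$ by $\ln(t/4)$ turns $F_e$ into a number between $(4/t)F_e-1/N$ and $(4/t)F_e$. So each relabel in step (D) brings the load of its anchor into $[3,4]$, and increases no other load. Hence all loads at $w'$ are at most $4$.

\section{Analysis}\label{sec:analysis}

We now prove Lemma~\ref{lem:solver}. Section~\ref{sec:accuracy} extracts $\hat x$ and $\hat y$ from the iterations, and Section~\ref{sec:efficiency} bounds the work and depth. Until the end of the section, we assume that the construction of $Z$ succeeded.

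\subsection{Accuracy}\label{sec:accuracy}

Let $w_i,u_i$ be the points after $i$ iterations, and let $\ell_i$ be the affine function computed from them. A bar denotes an average over $i=0,\dots,T-1$. For instance, $\bar f$ is the average of the $f(w_i)$. Lemma~\ref{lem:dual} gives a dual solution of value about $D(y^0)-\bar f$. Lemma~\ref{lem:step} measures the progress of one iteration, and Lemma~\ref{lem:primal} uses it to build a flow of about the same value.

\begin{lemma}\label{lem:dual}
From a point $w$ with loads at most $4$, we can compute a feasible $\hat y\in[-1,1]^V$ with
\[
D_S(\hat y)\ge D(y^0)-(1-\delta)f(w)-\delta\Gamma .
\]
Consequently, $f(w)\ge-3\Gamma$.
\end{lemma}
\begin{proof}
Let $p_v=\sum_j\psi_{\eta_j}(|(\Pi_j\Delta)_v-z_{j,v}|)$ and $p'_v=\psi_{\delta/4}(|y^0_v+\Delta_v|-1)$. For $e=(a,b)\in E_j$, the bound $\alpha_e\le\Lambda$, the choice of $Q$ and (I2) give
\[
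\nabla_e\Delta\le\nabla_ez_j+\eta_j+p_a+p_b\le s^0_e+\bigl(\Lambda(\gamma_*+1)+1\bigr)\eta_j+p_a+p_b\le(1+\delta)s^0_e+p_a+p_b .
\]
Put $y^1=y^0+(1-\delta)\Delta$. Then $s_e(y^1)\ge-(1-\delta)(p_a+p_b)$, and
\[
|y^1_v|\le(1-\delta)\bigl(1+\tfrac\delta8+p'_v\bigr)+\tfrac78\delta\le1+(1-\delta)p'_v .
\]
Since $\delta s^0_e\ge\eta_j$, we also have $(\sigma-s_e(y^1))_+\le(1-\delta)\psi_{\eta_j}(\sigma-s^0_e+\nabla_e\Delta)+\delta\sigma$. Summing over $S$ gives
\[
D_S(y^1)\ge D(y^0)-(1-\delta)\Bigl(f_0(w)-2\sum_v(p_v+p'_v)\Bigr)-\delta\Gamma .
\]
Relabel each $v$ in $y^1$ by $(1-\delta)p_v$, which makes it feasible. Then clip all coordinates to $[-1,1]$ to obtain $\hat y$. Clipping preserves feasibility, because it is monotone and $1$-Lipschitz and $c\ge0$. We have $|\hat y_v-y^1_v|\le(1-\delta)(p_v+p'_v)$. The function $D_S$ is $2$-Lipschitz in $\ell_1$, since $|r_v|\le1$ and $h\deg_S(v)\le1$. As $f_0\le f$, the first claim follows. The second follows from $D_S(\hat y)\le\opt\le D(y^0)+\Gamma$ and $\delta\le\frac12$.
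\end{proof}

The next lemma is the usual progress inequality of an accelerated method. It also shows that the corrections made in steps (B)--(D) pay for themselves. Their total size is
\[
R=\|w^2-w^1\|_1+\|d-d^\flat\|_1+\|w'-w^3\|_1 .
\]

\begin{lemma}\label{lem:step}
In every iteration, $f(w')+R\le(1-\tau)f(w)+\tau\ell(u')+L\|d\|^2$.
\end{lemma}
\begin{proof}
Let $g$ be the gradient of $f$ at $w^2$, and let $\ell^{\rm tan}$ be the tangent of $f$ there. Let $\ell^M(\cdot)=32\sum_j\sum_{e\in M\cap E_j}\eta_j\alpha_e(\cdot)$. A tangent of slope $p$ to $\psi_\eta$ or $\Phi$ lies below $t\mapsto pt$, since these functions are convex and vanish at $0$. Also $\eta_j\alpha_e\le\nabla_ez_j-s^0_e$. Comparing term by term, we get $\ell\ge\ell^{\rm tan}+\ell^M$.

Let $\xi_{j,v}$ be the amount by which step (B) relabels $z_{j,v}$. The partial derivatives of $f_0$ in the anchors are at most $2$ in absolute value, and undoing a relabel does not decrease $f_1$. So $\ip g{w^1-w^2}\ge-2\|\xi\|_1$. Since $(1-\tau)w+\tau u'=w^1+d$, convexity gives
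\begin{equation}\label{eq:s1}
(1-\tau)f(w)+\tau\ell^{\rm tan}(u')\ge\ell^{\rm tan}(w^1+d)\ge f(w^2)+\ip gd-2\|\xi\|_1 .
\end{equation}

Next, $u=w^1+\frac{1-\tau}\tau(w^1-w)$, so every $e\in M\cap E_j$ has $\eta_j\alpha_e(u)\ge\chi_e/(2\tau)$. Each such edge contributes at most $4\chi_e$ to $\|\xi\|_1$. Hence $\tau\ell^M(u)\ge4\|\xi\|_1$. If $v$ is matched in $n_{j,v}$ of the matchings of layer $j$, then $\xi_{j,v}\ge(2^{n_{j,v}+1}-2)\eta_j\ge n_{j,v}^2\eta_j$. It follows that $32n_{j,v}|d_{j,v}|\le\xi_{j,v}+256d_{j,v}^2/\eta_j$, and therefore
\begin{equation}\label{eq:s2}
\tau\ell^M(u')\ge\tau\ell^M(u)-32\sum_{j,v}n_{j,v}|d_{j,v}|\ge3\|\xi\|_1-256Q\|d\|^2 .
\end{equation}

By (I3), the second derivative of $f_1$ in the direction $d^\flat$ is at most $202\sum_{j,v}d_{j,v}^2/\eta_j\le202Q\|d\|^2$ between $w^2$ and $w^3$. The anchor coordinates of $g$ are at most $16$ in absolute value. Also $\|d-d^\flat\|_1\le\sum_{j,v}d_{j,v}^2/\eta_j\le Q\|d\|^2$. Together with the smoothness of $f_0$, these bounds give
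\begin{equation}\label{eq:s3}
f(w^3)+\|d-d^\flat\|_1\le f(w^2)+\ip gd+O(Q/\phi^2)\|d\|^2 .
\end{equation}

Finally, while step (D) relabels an anchor, the load of that anchor stays at least $3$. So $f_1$ falls at rate at least $3$, while $f_0$ rises at rate at most $2$. Thus $f(w')+\|w'-w^3\|_1\le f(w^3)$. Combining this with~\eqref{eq:s1}--\eqref{eq:s3} proves the lemma.
\end{proof}

The function minimized in step (C) is strongly convex. Comparing its values at $u'$ and $0$ gives
\[
\ell(u')+\Psi(u')+L\tau\|u'-u\|^2+L\tau\|u'\|^2\le\ell(0)+L\tau\|u\|^2 .
\]
Multiplying by $\tau$ and adding Lemma~\ref{lem:step}, we obtain
\[
f(w_{i+1})+R_i+\tau\Psi(u_{i+1})+L\tau^2\|u_{i+1}\|^2\le(1-\tau)f(w_i)+\tau\ell_i(0)+L\tau^2\|u_i\|^2 .
\]
Sum over $i$ and multiply by $\delta=1/(\tau T)$. Since $f(0)\le h\sigma|S|\le\Gamma$ and $f(w_T)\ge-3\Gamma$,
\begin{equation}\label{eq:sum}
\bar f+\delta\sum_iR_i+\frac1T\sum_{i=1}^T\Psi(u_i)+\delta L\tau^2\|u_T\|^2\le\bar\ell(0)+4\delta\Gamma .
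\end{equation}
Moreover, $\ell_i(0)\le h\sigma|S|\le\Gamma$ and $\bar f\ge-3\Gamma$. Therefore $|\bar f|\le3\Gamma$ and
\begin{equation}\label{eq:budget}
\delta\sum_iR_i+\frac1T\sum_{i=1}^T\Psi(u_i)+\delta L\tau^2\|u_T\|^2\le6\Gamma .
\end{equation}

\begin{lemma}\label{lem:primal}
Given the averaged coefficients of the $\ell_i$, we can compute a flow $\hat x$ with $P_S(\hat x)\le D(y^0)-\bar f+O(\delta\Gamma)$ in $\tO(N^2)$ work and $\tO(1)$ depth.
\end{lemma}
\begin{proof}
Put $\bar x=\bar x^S+\bar x^F$. Let $g_0$ and $g_j$ be the gradients of $\bar\ell$ with respect to $\Delta$ and $z_j$. Differentiating $\Delta\mapsto\bar\ell(\Delta,\Pi_1\Delta,\Pi_2\Delta,\dots)$ gives
\begin{equation}\label{eq:res}
\dv\bar x-r+\bar\beta=g_0+\sum_j\Pi_j^{\top}g_j .
\end{equation}
We will route almost all of the right side through a $\delta$ fraction of $x^0$.

Let $W$ be the matrix with $\|w\|^2=w^{\top}Ww$. The optimality conditions of step (C) telescope. They show that the gradient of $\bar\ell$, plus an average of subgradients of $\Psi$, equals $-2\delta L\tau^2Wu_T$. By~\eqref{eq:budget}, the squared dual norm of this vector is $4\delta^2L^2\tau^4\|u_T\|^2\le24\delta L\tau^2\Gamma$. Since $L\tau^2\le\lambda\theta$,
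\begin{equation}\label{eq:energy}
g_0^{\top}Zg_0+\sum_j\sigma_j\sum_v(|g_{j,v}|-\lambda_j)_+^2\le24\,\delta\Gamma\cdot\lambda\theta .
\end{equation}

\emph{Routing $\Pi_j^{\top}g_j$.} Truncate the entries of $g_j$ to $[-2\lambda_j,2\lambda_j]$. An entry loses at most $(|g_{j,v}|-\lambda_j)_+^2/\lambda_j$, so by~\eqref{eq:energy} the total loss over all layers is at most $24\delta\Gamma$. On a cluster, $\Pi_j^{\top}$ subtracts the sum of a vector's entries, spread in proportion to the degrees. It therefore at most doubles the $\ell_1$ norm of the lost part. It maps the truncated vector to a vector $\rho^0$ that sums to zero on each cluster and satisfies $|\rho^0_v|\le4\lambda_j\deg_{G_j}(v)$.

Now run $k_0$ steps of the lazy random walk on the non-trivial clusters of $G_j$. That is, put $\zeta^i_v=\rho^i_v/\deg_{G_j}(v)$, send $\frac12\nabla_e\zeta^i$ along each $e\in G_j$, and let $\rho^{i+1}=\rho^i-\frac12\mathcal L_j\zeta^i$. The norm $\|\zeta^i\|_\infty$ does not increase, so each edge carries at most $4k_0\lambda_j$ in total. By Cheeger's inequality, the unrouted remainder has $\|\rho^{k_0}\|_1\le8m\lambda_j(1-\phi^2/4)^{k_0}\le\lambda\theta\le\delta\Gamma/J$.

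\emph{Routing $g_0$.} Starting from $\zeta=0$, repeat the update $\zeta\leftarrow\zeta+Z(g_0-H\zeta)$. The eigenvalues of $I-ZH$ lie in $[0,\frac12]$. So after $O(\log N)$ updates we have $\|g_0-H\zeta\|_1\le\delta\Gamma$ and
\[
\|\zeta\|_2^2+\sum_j\sum_{e\in G_j}(\nabla_e\zeta)^2/\sigma_j=\zeta^{\top}H\zeta\le g_0^{\top}H^{-1}g_0\le48\,\delta\Gamma\cdot\lambda\theta .
\]
Sending $\nabla_e\zeta/\sigma_j$ along each $e\in G_j$, for all $j$, routes $H\zeta-\zeta$. Truncate these amounts to $[-\lambda_j,\lambda_j]$. Each loses at most $(\nabla_e\zeta)^2/(\sigma_j\lambda\theta)$, so the total loss is at most $48\delta\Gamma$. Also $\|\zeta\|_1\le\lambda\theta N+\|\zeta\|_2^2/(\lambda\theta)=O(\delta\Gamma)$.

\emph{The flow.} Let $q\in\mathbb R^E$ be the sum of all the amounts sent. By~\eqref{eq:res}, (I2) and the choice of $\lambda$,
\[
\dv(\bar x-q)-r=\rho-\bar\beta\ \text{ with }\ \|\rho\|_1=O(\delta\Gamma),\qquad |q_e|\le\sum_{j:\,e\in G_j}5k_0\lambda_j\le\delta x^0_e .
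\]
By~\eqref{eq:gap} and (I1), $|\ip{s^0}q|\le\delta\Gamma$. Writing $c_e=s^0_e+\nabla_ey^0$, we obtain
\begin{align*}
P(\bar x-q)&\le D(y^0)+\ip{s^0}{\bar x}+\|\bar\beta\|_1-\ip{\bar\beta}{y^0}+O(\delta\Gamma)\\
&\le D(y^0)-\bar\ell(0)+\sigma\sum_{e\in S}\bar x^S_e+O(\delta\Gamma).
\end{align*}
Set $\hat x=(\bar x-q+\delta x^0)/(1+\delta)$. Then $\hat x\ge\bar x/(1+\delta)\ge0$, and $\min\{\hat x_e,h\}\ge\bar x^S_e/(1+\delta)$. Since $P$ is convex on $\mathbb R^E$ and $P(x^0)\le D(y^0)+\Gamma$,
\[
P_S(\hat x)\le D(y^0)-\frac{\bar\ell(0)}{1+\delta}+O(\delta\Gamma).
\]
By~\eqref{eq:sum}, $-\bar\ell(0)\le-\bar f+4\delta\Gamma$. As $|\bar f|\le3\Gamma$, the lemma follows.
\end{proof}

We apply Lemma~\ref{lem:dual} to the point $w_i$ with the smallest value of $f$. This gives $D_S(\hat y)\ge D(y^0)-\bar f-O(\delta\Gamma)$. Hence $P_S(\hat x)-D_S(\hat y)=O(\delta\Gamma)$, as Lemma~\ref{lem:solver} requires.

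\subsection{Efficiency}\label{sec:efficiency}

A direct implementation would inspect all of $E$ in each iteration. Two facts let us avoid this. The anchors move little in total (Lemma~\ref{lem:move}), and few edges are ever close to exerting a force at the same time (Lemma~\ref{lem:sparse}). Lemma~\ref{lem:work} combines them.

\begin{lemma}\label{lem:move}
For each layer $j$, the path traced by $z_j$ through the points $w,w^1,w^2,w^3,w'$ of all iterations has $\ell_1$ length $\tO(\eta_jN)$.
\end{lemma}
\begin{proof}
Write $|w|$ for the $\ell_1$ norm of the $z_j$ part of a point. In iteration $i$, the path has length at most $\tau(|w_i|+2|u_i|+|u_{i+1}|)+R_i$. Also $|w_{i+1}|\le(1-\tau)|w_i|+\tau|u_{i+1}|+R_i$, and summing this gives $\tau\sum_{i<T}|w_i|\le\tau\sum_{i\le T}|u_i|+\sum_iR_i$. By~\eqref{eq:budget}, the total length is therefore at most
\[
4\tau\sum_{i\le T}|u_i|+2\sum_iR_i\le\frac{24\Gamma}{\delta\lambda_j}+\frac{12\Gamma}\delta\le\frac{36\kappa}{\delta\lambda}\,\sigma_jN .
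\]
The last step uses $\theta\le\sigma_j$. Finally, $\sigma_j=Q\eta_j$, and $Q$, $\kappa$, $1/\delta$ and $1/\lambda$ are all $\tO(1)$.
\end{proof}

The iterates depend on the offsets $\gamma_e$, so we prove the next statement for all points at once.

\begin{lemma}\label{lem:sparse}
With high probability, the following holds for every layer $j$ and every point $w$. If $\alpha_e(w)\le\Lambda-3$ for all $e\in E_j$, then only $O(N\log N)$ edges of $E_j$ have $\alpha_e(w)\ge-2$.
\end{lemma}
\begin{proof}
Let $i_e(w)$ be the least $i\in\{0,\dots,\gamma_*\}$ such that the choice $\gamma_e=i$ would give $\alpha_e(w)\ge-2$, or $\gamma_*+1$ if there is none. By (T4), the vector $(i_e(w))_{e\in E_j}$ ranges over a set of size $N^{O(N)}$, and this set does not depend on the offsets.

We have $\alpha_e(w)\ge-2$ exactly when $\gamma_e\ge i_e(w)$. If $\gamma_e>i_e(w)$, then $\alpha_e(w)\ge\Lambda-2$, which the hypothesis excludes. So every edge being counted has $\gamma_e=i_e(w)$.

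Fix a vector $(i_e)$, and consider the original distribution of the offsets. Conditioned on the set $\{e:\gamma_e\ge i_e\}$, each of its members has $\gamma_e=i_e$ independently with probability $\frac12$. The probability that the set has at least $k$ members, all with equality, is thus at most $2^{-k}$. A union bound with $k=O(N\log N)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:work}
With high probability, the $T$ iterations take $\tO(N^2+NT)$ work.
\end{lemma}
\begin{proof}
To \emph{scan} an anchor $z_{j,v}$ is to inspect the edges of $E_j$ at $v$, at cost $O(N)$. Every urgent edge has an end whose anchor moved by at least $\eta_j/2$ in step (A), so scanning those anchors finds all urgent edges. By Lemma~\ref{lem:move}, there are $\tO(N)$ such scans in total. By (T1), all greedy steps together take $\tO(N^2)$ work.

To compute the forces, we store a copy of each anchor, and a list of the edges whose overshoot at the stored values is at least $-1$. On reaching $w^2$ or $w^3$, we refresh every copy that is wrong by more than $\eta_j/2$, scan the refreshed anchors, and update the list. Again Lemma~\ref{lem:move} bounds the number of scans by $\tO(N)$.

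After a refresh, every overshoot computed from the stored values is within $1$ of the true one. So the list contains every edge with positive force, and every listed edge has $\alpha_e\ge-2$. By (I3) and Lemma~\ref{lem:sparse}, the list has $\tO(N)$ entries. Step (D) only decreases overshoots, so the list at $w^3$ also suffices for that step and for evaluating $f(w')$.

The rest of an iteration takes $\tO(N)$ work. The function $f_0$ has $\tO(N)$ terms. The $\Delta$ part of $u'$ needs one application of $Z$, and each anchor coordinate of $u'$ minimizes a quadratic plus an absolute value. We record the non-zero coefficients of each $\ell_i$ and add them up at the end.
\end{proof}

\paragraph{Parallel Efficiency.} An iteration consists of scans, sorting, sums, maximal matchings and an application of $Z$. Each has $\tO(1)$ depth, so the total depth is $\tO(T)=\tO(1/\sqrt\theta)$. The construction of $Z$ succeeds with probability at least $\frac12$, and the output can be checked with $O(N^2)$ work. We therefore run $O(\log N)$ independent copies, stop any copy that exceeds the work or depth bound, and keep the valid pair with the smallest gap. This proves Lemma~\ref{lem:solver}.

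\section{Extending the Algorithm to OT}\label{sec:ot}

Given distributions $\mu$ and $\nu$, multiply all masses by $n$. Split each point of scaled mass $t$ into $\max\{1,\lceil t\rceil\}$ copies of equal mass. Each side now has at most $2n$ vertices, and we pad it to exactly $2n$ with vertices of mass zero. The result is an instance as in Section~\ref{sec:alg}, with $N=4n$ and optimum $n\cdot\opt$.

Let $\theta_*$ be the largest power of two with $4\kappa\theta_*\le\eps$. Since $\kappa=O(\log N\log(1/\theta_*))$, we have $1/\theta_*=\tO(1/\eps)$. The phases contain $\tO(1)$ rounds in total. Each round makes one call to Lemma~\ref{lem:solver}, and otherwise uses $\tO(N^2)$ work and $\tO(1)$ depth. By (I1) and Lemma~\ref{lem:round}(a), the final plan costs at most $D(y)+\eps n$.

We merge the copies in this plan and divide it by $n$. Each $a\in A$ receives the largest dual weight among its copies, and each $b\in B$ the smallest. This keeps the dual weights feasible and does not decrease $D$. We have proved our main result.

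\begin{theorem}\label{thm:main}
With high probability, an $\eps$-approximate transport plan $x$ can be computed with $\tO(n^2+n/\sqrt\eps)$ work and $\tO(1/\sqrt\eps)$ depth. The algorithm also returns $y\in[-1,1]^{A\cup B}$ with $y_a-y_b\le c_{ab}$ for all $(a,b)$ and
\[
\ip cx\le\sum_{a\in A}\mu_ay_a-\sum_{b\in B}\nu_by_b+\eps .
\]
In particular, the work is $\tO(n^2)$ whenever $\eps\ge1/n^2$.
\end{theorem}

\section{Exact Assignment}\label{sec:exact}

We use cost scaling in the manner of Gabow and Tarjan~\cite{gt}. In each scale, Theorem~\ref{thm:main} matches all but $O(k)$ vertices, and shortest augmenting paths match the rest.

For the paths we use a result of Hoppenworth, Li, Mahabadi and Tarnawski~\cite[Theorem 4]{hlmt}, which improves~\cite{abgs}. In a digraph with $n$ vertices, $m'$ edges and polynomially bounded non-negative integer lengths, it computes a shortest-path tree with high probability, using $\tO(m')$ work and $(n^\omega/m')^{1/(2\omega-2)}n^{o(1)}$ depth. Here $\omega<2.372$ is the matrix multiplication exponent. For $m'=\Theta(n^2)$, the depth is $O(n^{0.136})$.

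\begin{theorem}\label{thm:exact}
Let $1\le k\le n$. With high probability, the $n\times n$ assignment problem with polynomially bounded integer costs can be solved exactly with $\tO(kn^2)$ work and $\tO(\sqrt{n/k}+kn^{0.136})$ depth. For $k\le n^{0.24}$, the depth is $\tO(\sqrt{n/k})$.
\end{theorem}
\begin{proof}
Give every vertex mass $1$, shift the costs to be positive, and multiply them by $100n$. We maintain feasible integer dual weights $y$ and a bound $\Gamma\ge\opt-D(y)$, starting from $y=0$ and $\Gamma=n\max_ec_e$. While $\Gamma\ge100n$, a scale finds a perfect matching $M$ and new dual weights with $c(M)-D(y)\le\Gamma/2$, and then halves $\Gamma$. After $O(\log n)$ scales, $c(M)-\opt<100n$, so $M$ is optimal.

To carry out a scale, define the capped costs $c'_e=\min\{s_e(y),\Gamma/k\}$. Their optimum is at most $\Gamma$. Apply Theorem~\ref{thm:main} to them, after normalization, with $\eps=k/(100n)$. We get a doubly stochastic matrix $x$ and a vector $y'$, feasible for $c'$, with $\ip{c'}x-D(y')\le\Gamma/100$. As $\ip{c'}x\le2\Gamma$, the edges with $c'_e<s_e(y)$ carry mass at most $2k$. Delete this mass, and replace $y$ by $\lfloor y+y'\rfloor$. The new $y$ is feasible because the costs are integers, and $\ip{s(y)}x\le\Gamma/100+n\le\Gamma/50$.

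Next we round $x$ by Euler tours, as in~\cite{cohen}. Round its entries down to multiples of $2^{-p}$, where $p=\lceil2\log_2n\rceil$. This loses mass at most $1$. For $i=p,\dots,1$, take the edges whose value is an odd multiple of $2^{-i}$ and pair them up at each vertex, leaving at most one unpaired. The pairs link these edges into open trails and closed trails of even length. Along each trail, alternately add and subtract $2^{-i}$, starting with a random sign. This preserves expectations. The total at a vertex changes only if it is an odd multiple of $2^{-i}$, and then by $2^{-i}$, so it stays at most $1$. With list ranking, the procedure takes $\tO(n^2)$ work and $\tO(1)$ depth.

The outcome is a matching $M_0$. By Markov's inequality, with probability at least $\frac12$ it has at least $n-12k$ edges and total slack at most $\Gamma/2$. Among $O(\log n)$ independent trials, we keep one with both properties.

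For the rest of the scale, lower the cost of each edge of $M_0$ by its slack. Then perform at most $12k$ steps of the Hungarian method. Each step computes shortest paths in the residual graph, with slacks as lengths, adjusts $y$, and augments the matching. It changes each dual weight by no more than the resulting increase in $D(y)$, so all numbers remain polynomially bounded. We end with a perfect matching $M$ of zero slack and a feasible $y$, both for the lowered costs. Hence $y$ is feasible for the original costs, and $c(M)-D(y)\le\Gamma/2$.

A scale makes one call to Theorem~\ref{thm:main} and $O(k)$ shortest path computations, which gives the stated bounds.
\end{proof}

\end{document}
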